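# A Short Proof of Total Influence in Social Learning over Weakly-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salami, Ying, and Sayed found that, under diffusion social learning over a weakly-connected graph, the beliefs of receiving agents converge to fixed mixtures of the true states of the sending agents. In this paper, we give a short, self-contained proof of this *total influence* theorem. A Bayesian update inflates the $p$-th moment of misplaced belief by at most a factor that tends to one as $p\downarrow1$, while the receiving part of the network contracts it at a fixed rate. This observation replaces the risk and forecasting analysis of the receiving agents. It also closes a gap in the original argument for almost-sure convergence. Truth learning by the sending agents is proved along the way, and examples clarify the role of the assumptions.

## I. Introduction and Related Works

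In non-Bayesian social learning, each agent revises its belief about an unknown state using a private signal and then pools the result with the beliefs of its neighbors. Over strongly-connected graphs, truth learning with linear pooling was established in [2] for a consensus rule and in [3] for a diffusion rule. Later works removed the need for a prevailing signal in the consensus rule [4], allowed more general pooling [5], [6], and studied decay rates [7].

### A. Weakly-Connected Networks

Over a weak graph, some sub-networks send information and never receive any. The case in which all agents share one true state was discussed in [8]. Salami, Ying, and Sayed [1] allowed different true states, and their main result [1, Theorem 2] gives the limiting beliefs of the receiving agents in closed form. The formula was applied to belief control in [9], and log-linear pooling was studied in [10]. We know of no proof of the formula other than the original one.

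That proof imports truth learning by the senders from [3], where it is deduced from correct forecasting. It then bounds a logarithmic risk for the receivers, shows that this risk is eventually finite and tends to zero, derives correct forecasting for the receivers, and passes to the limit. One step, at the end of [1, Appendix A], infers almost-sure convergence from the vanishing of an expectation. This gives only convergence in probability, and Section IV-B shows that the distinction matters for this recursion.

### B. A Moment Argument

We track one number per agent, namely, the belief $x$ that it assigns to states it should eventually discard. The proof has three parts.

1. A Bayesian update multiplies $\mathbb E x^p$ by at most $\eta^{1-p}$ and moves the belief by at most $x/\eta$, for a fixed $\eta>0$.
2. At the senders, $\mathbb E x^p$ is summable over time for every $p>1$.
3. For $p$ close to one, the receivers inherit this summability. Their Bayesian updates therefore die out, and a stable linear recursion remains.

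The receivers require no logarithms, divergences, positivity arguments, or forecasting results. Part 2 replaces the theorem imported from [3]. The whole proof occupies Appendices A–C and cites no result on social learning. Appendix D adds a variant with different assumptions on the signals.

Several ingredients are borrowed. The submartingale property of the belief in the truth, prevailing signals, and propagation along paths appear in [2]. The Perron-weighted logarithmic potential that we use for the senders comes from the same line of work; see [2] and [1, Appendix D]. Taking a concave function of a potential is standard in the study of polynomial convergence rates [11], and moment conditions for contraction are standard for random linear recursions [12]. Our contribution is to link senders and receivers through moments of order slightly above one.

*Notation:* We write $\rho(\cdot)$ for the spectral radius and $\preceq$ for entrywise comparison. The symbol $\mathbb E_i$ denotes expectation given all signals up to time $i$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on time and may change from one occurrence to the next.

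## II. Strongly-Connected Networks

We first describe the model and a property of the Bayesian update, both of which apply to any graph. We then specialize to strong graphs.

### A. Network Model

There are $N$ agents. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$, and there is an edge from $\ell$ to $k$ when $a_{\ell k}>0$. As in [1], a network is *strongly-connected* if there is a path from every agent to every other and some agent has a self-loop. The matrix $A=[a_{\ell k}]$ is then primitive, and it has a Perron vector $y$ satisfying

$$Ay=y,\qquad y_k>0,\qquad \sum_k y_k=1 .$$

### B. Diffusion Social Learning

Let $\Theta$ be a finite set of states. Agent $k$ has likelihoods $L_k(\cdot|\theta)$ on a finite signal space. Its signals $\xi_{k,i}$ have law $P_k$, the likelihood at its true state. The signal vectors $(\xi_{1,i},\dots,\xi_{N,i})$ are independent over time, but their entries may be dependent. The states that agent $k$ cannot distinguish from its true state form the set

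$$\Theta_k=\{\theta: L_k(\cdot|\theta)=P_k\}.$$

Starting from fixed priors $\mu_{k,0}$, beliefs evolve according to

$$
\psi_{k,i+1}(\theta)=\frac{\mu_{k,i}(\theta)L_k(\xi_{k,i+1}|\theta)}{m_{k,i}(\xi_{k,i+1})},
\qquad
\mu_{k,i+1}(\theta)=\sum_\ell a_{\ell k}\,\psi_{\ell,i+1}(\theta),
\tag{1}
$$

where $m_{k,i}(\zeta)=\sum_\theta\mu_{k,i}(\theta)L_k(\zeta|\theta)$. Priors and likelihoods may have zeros, provided that (1) is almost surely well defined.

Let $\eta\in(0,1]$ be the smallest nonzero value of $P_k(\zeta)$ over all $k$ and $\zeta$. The Bayesian update rescales all indistinguishable states by the same factor:

$$
\psi_{k,i+1}(\theta)=r_{k,i}\,\mu_{k,i}(\theta)\quad(\theta\in\Theta_k),
\qquad
r_{k,i}=\frac{P_k(\xi_{k,i+1})}{m_{k,i}(\xi_{k,i+1})}\ge\eta .
\tag{2}
$$

Given a target set $G_k\subseteq\Theta_k$, define the *misplaced belief* before and after the update by

$$x_{k,i}=1-\mu_{k,i}(G_k),\qquad x^+_{k,i}=1-\psi_{k,i+1}(G_k).$$

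**Lemma 1 (One Bayesian Update).** *For every $p\ge1$ and $\theta\in\Theta$,*

$$
x^+_{k,i}\le \frac{x_{k,i}}{\eta},\qquad
\mathbb E_i\big[(x^+_{k,i})^p\big]\le\eta^{1-p}x_{k,i}^p,\qquad
|\psi_{k,i+1}(\theta)-\mu_{k,i}(\theta)|\le \frac{x_{k,i}}{\eta}.
\tag{3}
$$

*Proof:* See Appendix A. ∎

### C. Truth Learning

Consider a strongly-connected network with true state $\theta^\circ$. We use the conditions under which [1] invokes truth learning.

**Assumption 1.**

- (a) Some agent has $\mu_{k,0}(\theta^\circ)>0$.
- (b) The true state is globally identifiable: $\bigcap_k\Theta_k=\{\theta^\circ\}$.
- (c) Each agent has a prevailing signal $\zeta_k^\circ$, meaning that $P_k(\zeta^\circ_k)>L_k(\zeta^\circ_k|\theta)$ for all $\theta\notin\Theta_k$.

Condition (c) is displayed with a weak inequality in [1, Theorem 1], although the explanation that follows it uses the strict one. With the weak inequality, the main theorem can fail when signals are dependent across agents (Section IV-A). When they are independent, (c) is not needed at all (Section III-C).

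**Lemma 2 (Summable Moments over Strong Graphs).** *Under Assumption 1, with $G_k=\{\theta^\circ\}$, every agent satisfies*

$$\sum_{i\ge0}\mathbb E\,x_{k,i}^p<\infty\qquad\text{for all }p\in(1,2].\tag{4}$$

*Proof:* See Appendix B. ∎

## III. Diffusion Learning over Weak Graphs

### A. Weak Network Model

A weak graph contains $S$ strongly-connected *sending* sub-networks, none of which has an incoming edge from outside. All other agents are *receiving* agents, and each of them can be reached by a path from some sending agent. Listing the senders first gives

$$
A=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix},
\qquad T_{SS}=\mathrm{blockdiag}\{A_1,\dots,A_S\}.
$$

By reachability, every column sum of $T_{RR}^N$ is less than one. Hence $\rho(T_{RR})<1$, and we may define

$$W=T_{SR}(I-T_{RR})^{-1}.$$

Sending sub-network $s$ has true state $\theta_s^\circ$, and we set $\Theta^\bullet=\{\theta_1^\circ,\dots,\theta_S^\circ\}$. These states need not be distinct. The receivers have true states of their own, and their grouping into sub-networks plays no role.

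### B. Limiting Beliefs

The remaining hypothesis of [1] is that no receiver can rule out a sender's state from its own signals.

**Assumption 2.** $\Theta^\bullet\subseteq\Theta_k$ for every receiving agent $k$.

Let the column vectors $\mu_{\mathcal S,i}(\theta)$ and $\mu_{\mathcal R,i}(\theta)$ collect the beliefs of the senders and the receivers, respectively.

**Theorem 1 (Total Influence; [1, Theorem 2]).** *Suppose that each sending sub-network satisfies Assumption 1 and that Assumption 2 holds. Then, almost surely, $\mu_{k,i}(\theta^\circ_s)\to1$ for every agent $k$ in sending sub-network $s$, the beliefs of all receiving agents converge, and*

$$
\lim_{i\to\infty}\mu_{\mathcal R,i}(\theta)=W^{\mathsf T}\lim_{i\to\infty}\mu_{\mathcal S,i}(\theta)
\qquad\text{for every }\theta\in\Theta.
\tag{5}
$$

*Proof:* See Appendix C. ∎

If truth learning by the senders is taken as known, as it is in [1], then Lemma 1 and the two recursions of Appendix C, with $p=1$, already give (5) in mean. Lemma 2 makes the proof self-contained and the convergence almost sure.

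### C. Independent Signals

The following variant is not used in the proof of Theorem 1.

**Lemma 3 (Learning without Prevailing Signals).** *Lemma 2, and hence Theorem 1, remain valid if Assumption 1(c) is replaced by independence of the signals across the agents of the sub-network.*

*Proof:* See Appendix D. ∎

## IV. Illustrative Examples

### A. Dependent Senders

Take two agents with all weights equal to $1/2$ and uniform priors. Let $L_k(\zeta|\theta)=(2+\theta\zeta)/6$ for $\zeta\in\{-1,0,1\}$, let $\theta^\circ=0$, and let $\xi_{2,i}=-\xi_{1,i}$.

First take $\Theta=\{-1,0,1\}$. The signal $0$ satisfies the weak form of Assumption 1(c). The two posteriors $(2\pm\theta\xi_{1,i})/6$ average to $1/3$, so the beliefs stay uniform forever. A receiver that listens only to agent 1 has belief $(2+\theta\xi_{1,i})/6$, which does not converge for $\theta\ne0$. Thus the weak inequality alone is insufficient.

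Next take $\Theta=\{0,1\}$. The signal $-1$ is now prevailing, and the common misplaced belief satisfies

$$x_{i+1}=x_i\,\frac{1-x_i\xi_{1,i+1}^2/4}{1-x_i^2\xi_{1,i+1}^2/4}\ge x_i\left(1-\frac{x_i}4\right).$$

Hence $1/x_{i+1}\le1/x_i+1/3$, so $x_i\ge3/(i+6)$. Lemma 2 therefore fails at $p=1$, and it cannot be replaced by a result on exponential decay.

### B. A Slow Source

Let $\Theta=\{0,1\}$ with true state $0$. A receiver with a uniform prior observes coin tosses with $L(H|0)=1/8$ and $L(H|1)=3/4$. It gives weight $1/2$ to itself and $1/2$ to an artificial source whose belief in state $1$ is $\varepsilon_i=(i+1)^{-1/4}$. Thus $x_i=(x_{i-1}^++\varepsilon_i)/2$.

The source converges to the truth. The risk $J_i=-\mathbb E\log(1-x_i)$ used in [1] satisfies $2J_i\le J_{i-1}-\log(1-\varepsilon_i)$, so it tends to zero.

However, a head at time $i$ gives $x_i\ge\min\{2x_{i-1},1/5\}$, and $x_i\ge2^{-n-2}$ whenever $i<2\cdot16^n$. A run of $n$ heads in the interval $(16^n,2\cdot16^n]$ therefore raises $x_i$ to at least $1/5$. This interval contains $\lfloor16^n/n\rfloor$ disjoint blocks of length $n$, each consisting entirely of heads with probability $8^{-n}$. By the second Borel–Cantelli lemma, $\limsup_i x_i\ge1/5$ almost surely.

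A proof of almost-sure convergence must consequently use more about the senders than the fact that they learn.

## V. Conclusion

Total influence follows from a moment bound for one Bayesian update, a summability estimate for the senders, and the stability of $T_{RR}$. Moments of order slightly above one are summable at the senders and still contract at the receivers. Once the misplaced belief vanishes, the receivers asymptotically just average, and the closed-form limit follows.

## Appendix A: Proof of Lemma 1

We drop the indices. Let $u=\sum_{\theta\notin G}\mu(\theta)L(\xi|\theta)$, so that $u\le x$. Then

$$x^+=\frac{u}{P(\xi)(1-x)+u}\le\frac{x}{\eta(1-x)+x}\le\frac x\eta .$$

Since $\mathbb E_i[1/r]=\sum_{\zeta:P(\zeta)>0}m(\zeta)\le1$, Jensen's inequality gives $\mathbb E_i r\ge1$. By (2), $1-x^+=r(1-x)$, so $\mathbb E_ix^+\le x$. The second bound now follows from $(x^+)^p\le(x/\eta)^{p-1}x^+$.

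For $\theta\in G$, we have $|\psi(\theta)-\mu(\theta)|\le|r-1|(1-x)=|x-x^+|\le x/\eta$. For $\theta\notin G$, both $\psi(\theta)$ and $\mu(\theta)$ lie in $[0,x/\eta]$. ∎

## Appendix B: Proof of Lemma 2

We may assume $|\Theta|\ge2$. Define

$$
X_i=\max_kx_{k,i},\qquad
d_i=\max_{k,\;\theta\notin\Theta_k}\mu_{k,i}(\theta),\qquad
e_i=\max_{k,\zeta}|P_k(\zeta)-m_{k,i}(\zeta)|.
$$

By (1) and (2),

$$\mu_{k,i+1}(\theta)\ge\eta\,a_{\ell k}\,\mu_{\ell,i}(\theta)\qquad(\theta\in\Theta_\ell).\tag{6}$$

Apply this with $\theta=\theta^\circ$. By Assumption 1(a) and primitivity, there is a deterministic $i_0$ such that

$$V_i=-\sum_ky_k\log\mu_{k,i}(\theta^\circ)$$

is a bounded random variable for each $i\ge i_0$. We consider only such $i$. Note that $0\le V_i\le-\log(1-X_i)$.

*Step 1: Decrease in one step.* Convexity of $-\log$ and $Ay=y$ give $V_{i+1}\le V_i-\sum_ky_k\log r_{k,i}$. The expectation $\mathbb E_i\log r_{k,i}$ is the KL divergence $D(P_k\|m_{k,i})$. Pinsker's inequality [13], in the form $D(P\|m)\ge2\max_\zeta|P(\zeta)-m(\zeta)|^2$, yields

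$$\mathbb E_iV_{i+1}\le V_i-c\,e_i^2.\tag{7}$$

Moreover, $e_i\ge c\,d_i$ by Assumption 1(c), because

$$P_k(\zeta_k^\circ)-m_{k,i}(\zeta_k^\circ)=\sum_{\theta\notin\Theta_k}\mu_{k,i}(\theta)\big[P_k(\zeta_k^\circ)-L_k(\zeta_k^\circ|\theta)\big].$$

*Step 2: Decrease in $N$ steps.* At time $i$, some agent assigns belief at least $X_i/|\Theta|$ to some $\theta\ne\theta^\circ$. Take a shortest path from this agent to the set $\{k:\theta\notin\Theta_k\}$, which is nonempty by Assumption 1(b). The path has fewer than $N$ edges, and (6) applies to each of them. Hence

$$\max_{0\le n<N}d_{i+n}\ge c\,X_i.\tag{8}$$

Summing Step 1 over $N$ consecutive times gives

$$\mathbb E_iV_{i+N}\le V_i-c\,X_i^2.\tag{9}$$

*Step 3: Lowering the exponent.* For $1<p\le2$, the function

$$g(v)=\int_0^v(1-e^{-t})^{p-2}\,dt$$

is finite, increasing, and concave. When $V_i>0$, the bound $1-e^{-V_i}\le X_i$ gives $g'(V_i)\ge X_i^{p-2}$. Bounding $g$ by its tangent at $V_i$ and using (9), we obtain

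$$\mathbb E_i\,g(V_{i+N})\le g(V_i)-c\,X_i^p .$$

This also holds when $V_i=0$, since (9) then forces $X_i=V_{i+N}=0$. Taking expectations and telescoping,

$$c\sum_{i\ge i_0}\mathbb E X_i^p\le\sum_{n=0}^{N-1}\mathbb E\,g(V_{i_0+n})<\infty.\qquad∎$$

## Appendix C: Proof of Theorem 1

If $\rho(T)<1$, then $\sum_j\|T^j\|<\infty$. Unrolling a recursion $v_{i+1}=Tv_i+b_i$ therefore shows that $v_i$ is absolutely summable when $b_i$ is, and that $v_i\to(I-T)^{-1}b$ when $b_i\to b$.

Take $G_k=\{\theta_s^\circ\}$ in sending sub-network $s$, and $G_k=\Theta^\bullet$ at the receivers, as Assumption 2 permits. Choose $p\in(1,2]$ so close to one that

$$\eta^{1-p}\rho(T_{RR})<1 .$$

Every $G_\ell$ is contained in $\Theta^\bullet$, so each receiver $k$ satisfies $x_{k,i+1}\le\sum_\ell a_{\ell k}x^+_{\ell,i}$. Collect the moments $\mathbb E\,x_{k,i}^p$ into vectors $u_{\mathcal S,i}$ and $u_{\mathcal R,i}$. Convexity of $t\mapsto t^p$ and Lemma 1 give

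$$u_{\mathcal R,i+1}\preceq\eta^{1-p}\big(T_{RR}^{\mathsf T}u_{\mathcal R,i}+T_{SR}^{\mathsf T}u_{\mathcal S,i}\big).$$

The matrices are nonnegative, and $u_{\mathcal S,i}$ is summable by Lemma 2. Hence $u_{\mathcal R,i}$ is summable too. For every agent, it follows that $\sum_ix_{k,i}^p<\infty$ almost surely, so $x_{k,i}\to0$. In particular, the senders learn their true states.

The last bound in (3) now gives $\psi_{k,i+1}-\mu_{k,i}\to0$ for every agent. Almost surely, (1) therefore reads

$$\mu_{\mathcal R,i+1}(\theta)=T_{RR}^{\mathsf T}\mu_{\mathcal R,i}(\theta)+T_{SR}^{\mathsf T}\mu_{\mathcal S,i}(\theta)+o(1).$$

Thus $\mu_{\mathcal R,i}(\theta)$ converges to $(I-T_{RR}^{\mathsf T})^{-1}T_{SR}^{\mathsf T}\lim_i\mu_{\mathcal S,i}(\theta)$, which is (5). ∎

## Appendix D: Proof of Lemma 3

We keep the notation of Appendix B. Inequalities (7) and (8) did not use Assumption 1(c). It suffices to establish (9) for some potential $U_i$, determined by the signals up to time $i$, with $0\le U_i\le V_i$. Step 3 then applies unchanged.

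Let $z_i(\theta)=\sum_ky_k\mu_{k,i}(\theta)$ and $Q_i=\sum_{\theta\ne\theta^\circ}z_i(\theta)^2$. Then

$$Q_i\le\sum_{\theta\neq\theta^\circ}z_i(\theta)\le\min\{X_i,V_i\}.$$

Since $z_{i+1}=\sum_ky_k\psi_{k,i+1}$, independence gives, for the conditional variances,

$$\sigma_i^2:=\sum_{\theta\ne\theta^\circ}\mathrm{Var}_i\,z_{i+1}(\theta)=\sum_{\theta\ne\theta^\circ}\sum_ky_k^2\,\mathrm{Var}_i\,\psi_{k,i+1}(\theta).$$

Averaging the posterior over signals drawn from $m_{k,i}$ returns the prior. Hence $|\mathbb E_i\psi_{k,i+1}(\theta)-\mu_{k,i}(\theta)|\le Ce_i$, and so

$$\mathbb E_iQ_{i+1}\ge Q_i+\sigma_i^2-CX_ie_i.\tag{10}$$

For $\theta\notin\Theta_k$, choose $\zeta$ with $P_k(\zeta)>L_k(\zeta|\theta)$. Drop the indices, and let $\psi^\zeta$ be the posterior after observing $\zeta$. This signal has probability at least $\eta$, so $|\psi^\zeta(\theta)-\mu(\theta)|\le C(\sigma_i+e_i)$. The identity

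$$\mu(\theta)\big[P(\zeta)-L(\zeta|\theta)\big]=\mu(\theta)\big[P(\zeta)-m(\zeta)\big]+m(\zeta)\big[\mu(\theta)-\psi^\zeta(\theta)\big]$$

then shows that $d_i\le C(\sigma_i+e_i)$.

Set $U_i=V_i-\beta Q_i$ with $\beta\in(0,1)$ small. By (7), (10), and the arithmetic–geometric mean inequality,

$$\mathbb E_iU_{i+1}-U_i\le-c\,e_i^2-\beta\sigma_i^2+C\beta X_ie_i\le-c\beta\,d_i^2+C\beta^2X_i^2,$$

with constants independent of $\beta$. Lemma 1 gives $X_{i+1}\le X_i/\eta$. Summing over $N$ consecutive times and using (8), we obtain

$$\mathbb E_iU_{i+N}\le U_i-(c\beta-C\beta^2)X_i^2 .$$

For sufficiently small $\beta$, this is (9) for $U_i$. ∎
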